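\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\dex}{\delta_{\rm ex}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Weight Thresholds for Global Convergence of Proximal DCA\\ in Fr\'echet Regression on Manifolds with Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

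\begin{document}
\maketitle

\begin{abstract}
A Fr\'echet regression fit minimizes a combination of squared distances in which some weights may be negative. For manifolds with two-sided curvature bounds, Zhou and Uribe showed that their proximal DC method FRIDA, started in a suitable sublevel set, has stationary accumulation points and a smallest step of size $O(N^{-1/2})$. We determine when much more is true. The answer depends on the ratio $q$ of negative to positive weight, through two explicit thresholds $q_\partial$ and $q_\star$. If $q<q_\partial$, their conclusions hold from every interior starting point. If also $q<q_\star$, the objective has exactly one stationary point in the safe ball, and every exact or inexact run converges to it at an explicit linear rate. This requires no convexity, symmetry or analyticity. Both thresholds are exact for all admissible radii and curvature bounds, in every dimension at least three. Above $q_\partial$, runs may have no stationary accumulation point. Between $q_\star$ and $q_\partial$, three responses can have two distinct fits, and four responses can trap FRIDA away from the minimum.
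\end{abstract}

\section{Introduction}

In the regression model of Petersen and M\"uller \cite{PM}, the prediction at a query point is a weighted Fr\'echet mean of the observed responses. For responses $z_1,\dots,z_m$ in a ball $\overline{B_r(c)}$ of a Riemannian manifold, one solves
\begin{equation}\label{eq:main}
\min_{y\in\M} f(y)\triangleq\sum_{i=1}^m w_i\,d^2(y,z_i),\qquad \sum_{i=1}^m w_i=1,
\end{equation}
where $\M=\overline{B_R(c)}$ is a larger ``safe'' ball on which $f$ is smooth. Extrapolation produces negative weights. We write $w_+$ and $w_-$ for the total positive and negative mass, and $q=w_-/w_+$.

The objective is a difference of two positive combinations of squared distances, which suggests difference-of-convex (DC) methods. Bergmann et al.\ \cite{BFSS} developed such methods on Hadamard manifolds. Zhou and Uribe \cite{ZU} introduced the proximal method FRIDA for \eqref{eq:main} under the curvature bounds $-\Lambda_-\le\sec\le\Lambda_+$. Their main theorem \cite[Theorem~4.4]{ZU} assumes
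\begin{equation}\label{eq:ZU}
q<\frac{R-r}{R+r}\qquad\text{and}\qquad f(y_0)<\min_{\partial\M}f .
\end{equation}
It states that accumulation points are stationary and that $\min_{k\le N}d(y_k,y_{k+1})=O(N^{-1/2})$. On analytic manifolds they also obtain convergence to some stationary point, at a rate governed by an unspecified \L ojasiewicz exponent. These results do not say whether the method finds the regression fit.

For nonnegative weights the landscape is well understood. Karcher \cite{Ka} proved uniqueness by convexity. Kendall \cite{Ke} and Afsari \cite{Af} reached the sharp radius $\pi/(2\sqrt{\Lambda_+})$, a range in which convexity can fail. For probability measures on such balls in $\mathrm{CAT}(\kappa)$ spaces, variance inequalities are given in \cite{BBS,Sc}, and Boukhateb, Brunel and Stromme \cite{BBS} recently proved a Polyak--\L ojasiewicz inequality. For signed weights, Sander \cite{Sa} proved local well-posedness. The closest explicit result we know is that of Dyer, Vegter and Wintraecken \cite[Theorem~3]{DVW}. Besides an injectivity condition and the first inequality in \eqref{eq:ZU}, it requires $R<\pi/(4\sqrt{\Lambda_+})$ and a bound on $q$ that makes $f$ convex on all of $\M$. Criteria of this type are used on spheres in \cite{HW} and for covariance matrices in \cite{NU}.

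This paper makes three contributions. First, we remove the condition on $y_0$. If $q$ is below an explicit number $q_\partial$, FRIDA moves away from the boundary at a geometric rate, and the conclusions of \cite[Theorem~4.4]{ZU} hold from every interior point. When $R\le\pi/(2\sqrt{\Lambda_+})$, the condition $q<q_\partial$ is exactly the weight condition in \eqref{eq:ZU}.

Second, we define a number $q_\star$ by a two-variable minimization in the model plane. For $q<\min\{q_\partial,q_\star\}$ we prove that $f$ has a unique stationary point in $\M$ and that every run converges to it linearly. The uniqueness proof follows the strategy of Buss and Fillmore \cite{BF} and Afsari \cite{Af}, who show that all stationary points are strict local minima. The new ingredient is a sharp joint estimate of the gradient and Hessian, which reduces any signed data set to a three-point configuration.

Third, we prove that neither threshold can be increased. For $q_\star$ we construct metrics that have nearly the largest allowed curvature along the geodesics to the positive responses, and nearly the smallest along the geodesic to the negative one. Thus $\min\{q_\partial,q_\star\}$ is the exact limit of global convergence under the assumptions of \cite{ZU}.

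Sections~\ref{sec:back} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:results} proves uniqueness and states the main results, which are proved in Sections~\ref{sec:conv} and~\ref{sec:sharp}. Section~\ref{sec:explicit} evaluates the thresholds in several regimes.

\section{Background and notation}\label{sec:back}

Throughout, $(\Omega,d)$ is a smooth, connected, complete Riemannian manifold of dimension $n$. For $\kappa\in\mathbb R$, let $\mathbb M^n_\kappa$ be the simply connected space of constant curvature $\kappa$. Let $\delta_\kappa(t)$ equal $t\sqrt\kappa\cot(t\sqrt\kappa)$, $1$, or $t\sqrt{-\kappa}\coth(t\sqrt{-\kappa})$ according as $\kappa$ is positive, zero or negative. Given $\Lambda_\pm\ge0$, put
\[
\delta\triangleq\delta_{\Lambda_+},\qquad \zeta\triangleq\delta_{-\Lambda_-}.
\]
On $[0,\pi/\sqrt{\Lambda_+})$, the function $\delta\le1$ is nonincreasing and $\zeta\ge1$ is nondecreasing. We read $\pi/\sqrt0$ as $\infty$ and fill in removable singularities. An inequality between a Hessian and a number refers to all eigenvalues of the Hessian.

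\begin{lemma}[Standard comparison results]\label{lem:std}
Suppose $-\Lambda_-\le\sec_\Omega\le\Lambda_+$.
\begin{enumerate}
\item If $t=d(y,z)<\min\{\inj(z),\pi/\sqrt{\Lambda_+}\}$, then $\frac12d^2(\cdot,z)$ is smooth near $y$. At $y$ its gradient is $-\log_yz$ and its Hessian lies between $\delta(t)$ and $\zeta(t)$ \cite[Ch.~11]{Lee}.
\item (Rauch.) Identify $T_y\Omega$ isometrically with a tangent space of $\mathbb M^n_{\Lambda_+}$. For a curve in $\{\|v\|<\pi/\sqrt{\Lambda_+}\}$, its image under the model exponential map is no longer than its image under $\exp_y$ \cite[Ch.~1]{CE}.
\item (Klingenberg.) If $\Omega$ is compact and $\Lambda_+>0$, its injectivity radius is at least the smaller of $\pi/\sqrt{\Lambda_+}$ and half the length of a shortest closed geodesic \cite[Ch.~5]{CE}.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:model}
Let $\gamma$ be a unit-speed geodesic in $\mathbb M^2_\kappa$. Let $z$ lie at distance $r$ from $\gamma(0)$, in a direction making angle $\beta\in[0,\pi]$ with $\dot\gamma(0)$. Define
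\[
D_\kappa(s,\beta)\triangleq d(\gamma(s),z),\qquad X_\kappa(s,\beta)\triangleq\tfrac12\,\partial_s\big(D_\kappa(s,\beta)^2\big),
\]
where $|s|+r<\pi/\sqrt\kappa$ if $\kappa>0$. We omit the subscript when $\kappa=\Lambda_+$.
\end{definition}

For $s\ge0$, the function $D_\kappa(s,\cdot)$ is nondecreasing, from $|s-r|$ to $s+r$. Moreover $X_\kappa(s,0)=s-r$ and $X_\kappa(s,\pi)=s+r$. If $\Lambda_+=0$, then $X=s-r\cos\beta$. If $\Lambda_+=1$, then
\begin{equation}\label{eq:model}
\cos D=\cos r\cos s+\sin r\sin s\cos\beta,\qquad X=\frac{D}{\sin D}\,(\cos r\sin s-\sin r\cos s\cos\beta),
\end{equation}
and hence
\begin{equation}\label{eq:identity}
X\sin s+\delta(D)\cos s=\frac{D}{\sin D}\cos r .
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Let the Euclidean predictors $x_1,\dots,x_m$ have mean $\bar x$ and covariance $\hat\Sigma=\frac1m\sum_i(x_i-\bar x)(x_i-\bar x)^\top\succ0$. At a query $x$, global Fr\'echet regression uses the weights
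\begin{equation}\label{eq:weights}
w_i=\tfrac1m\big(1+(x_i-\bar x)^\top\hat\Sigma^{-1}(x-\bar x)\big).
\end{equation}
Our results are deterministic and apply to all real weights with sum one, including local-linear weights. Write $f=g-h$, where
\[
g=\sum_{w_i>0}w_i\,d^2(\cdot,z_i),\qquad h=\sum_{w_i<0}|w_i|\,d^2(\cdot,z_i).
\]
The total weights of $g$ and $h$ are $w_+=1/(1-q)$ and $w_-=q/(1-q)$, with $q\in[0,1)$. Set $f_*=\min_\M f$.

\begin{remark}\label{rem:realize}
Every nonconstant weight vector with sum one has the form \eqref{eq:weights}: take scalar predictors $x_i=w_i-1/m$ and the query $x=m\hat\Sigma$. All counterexamples below are therefore regression problems.
\end{remark}

\section{Uniqueness of Solutions, FRIDA and Main Results}\label{sec:results}

\subsection{Uniqueness of the Minimizer on the Safe Set}

We use the assumptions of \cite{ZU}, where $R$ is called $\rho_{\rm ex}$. We allow responses on the boundary of $B_r(c)$ and do not need their condition $\rho>r$.

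\begin{assumption}\label{a1}
$-\Lambda_-\le\sec_\Omega\le\Lambda_+$, where $\Lambda_\pm\ge0$.
\end{assumption}
\begin{assumption}\label{a2}
All responses lie in $\overline{B_r(c)}$, where $r>0$.
\end{assumption}
\begin{assumption}\label{a3}
$r<R$, $\ r+R<\pi/\sqrt{\Lambda_+}$, and $\inj>r+R$ on $\overline{B_r(c)}$.
\end{assumption}
\begin{assumption}\label{a4}
$0<\rho<\pi/(2\sqrt{\Lambda_+})$, and $\inj>2\rho$ on $\M$.
\end{assumption}

\begin{definition}
The \emph{boundary threshold} and the \emph{uniqueness threshold} are
\begin{equation}\label{eq:thresholds}
q_\partial\triangleq\min_{0\le\beta\le\pi}\frac{X(R,\beta)}{R+r},\qquad
q_\star\triangleq\min_{\substack{0\le s\le R\\ 0\le\beta\le\pi}}\max\left\{\frac{X(s,\beta)}{s+r},\ \frac{\delta(D(s,\beta))}{\zeta(s+r)}\right\}.
\end{equation}
\end{definition}

These numbers depend only on $r,R,\Lambda_\pm$. They are invariant under rescaling the metric, so in the next two proofs we take $\Lambda_+\in\{0,1\}$.

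\begin{lemma}\label{lem:thresholds}
We have $0<q_\star\le1$ and $0<q_\partial\le(R-r)/(R+r)$. If $r\le s\le\pi/(2\sqrt{\Lambda_+})$, then $X(s,\beta)\ge s-r$. In particular, $q_\partial=(R-r)/(R+r)$ whenever $R\le\pi/(2\sqrt{\Lambda_+})$.
\end{lemma}

\begin{proof}
The upper bounds follow by taking $\beta=0$, and the case $\Lambda_+=0$ is immediate. Let $\Lambda_+=1$, so that $r<\pi/2$. For $r<s\le R$, the bracket in \eqref{eq:model} is at least $\min\{\sin(s-r),\sin(s+r)\}>0$, so $X>0$. For $s\le r$, identity \eqref{eq:identity} shows that $X$ or $\delta(D)$ is positive. Both thresholds are therefore positive by compactness. For $r\le s\le\pi/2$, both factors of $X$ in \eqref{eq:model} are nonnegative and nondecreasing in $\beta$, so $X(s,\beta)\ge X(s,0)$.
\end{proof}

\begin{remark}
For larger $R$ the threshold $q_\partial$ can be strictly smaller. Let $\Lambda_+=1$ and fix $\beta<\pi$. As $R\uparrow\pi-r$, identity \eqref{eq:identity} gives $X(R,\beta)\to D\cot(D/2)\cot r$, where $D=D(\pi-r,\beta)$. This limit tends to zero as $\beta\uparrow\pi$, so $q_\partial\to0$. Hence the bound $\langle-\log_yz,\nu\rangle\ge R-r$ for the outward normal $\nu$, used in the proof of \cite[Theorem~4.1]{ZU}, needs a restriction on $R$. Their Theorem~4.4 is not affected, because it assumes the sublevel condition in \eqref{eq:ZU}.
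\end{remark}

The next lemma is the main geometric estimate. One angle $\beta$ controls both the gradient and the Hessian. Averaging the cosine law is an idea from the unsigned theory \cite{Af}. The Jensen step is what makes the bound sharp.

\begin{lemma}\label{lem:joint}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $y\in\M$ and $s=d(c,y)$, and let $\nu$ be a unit vector with $\log_yc=-s\nu$. There is $\beta\in[0,\pi]$ such that
\begin{equation}\label{eq:jointH}
\tfrac12\Hess f(y)\ge w_+\delta(D(s,\beta))-w_-\zeta(s+r)
\end{equation}
and, if $X(s,\beta)>0$,
\begin{equation}\label{eq:jointG}
\tfrac12\langle\grad f(y),\nu\rangle\ge w_+X(s,\beta)-w_-(s+r).
\end{equation}
\end{lemma}

\begin{proof}
Put $v_i=\log_yz_i$, $t_i=\|v_i\|$ and $a_i=-\langle v_i,\nu\rangle$. Then $s-r\le t_i\le s+r$ and $a_i\le s+r$. Let $\mathbb E$ denote the average over the indices with $w_i>0$, with probabilities $w_i/w_+$. Lemma~\ref{lem:std}(1) gives
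\begin{equation}\label{eq:raw}
\tfrac12\Hess f(y)\ge w_+\mathbb E\,\delta(t_i)-w_-\zeta(s+r),\qquad
\tfrac12\langle\grad f(y),\nu\rangle\ge w_+\mathbb E\,a_i-w_-(s+r).
\end{equation}
Every point $z$ of the minimizing geodesic from $c$ to $z_i$ satisfies $d(z,y)\le r+R<\inj(z)$. By symmetry of the cut locus, this geodesic avoids the cut locus of $y$. It therefore lifts under $\log_y$ to a smooth curve from $-s\nu$ to $v_i$ in the ball of radius $r+R$. By Lemma~\ref{lem:std}(2), the images of $-s\nu$ and $v_i$ under the model exponential map are at distance at most $r$.

If $\Lambda_+=0$, this says $\|v_i+s\nu\|\le r$. Then $a_i\ge s-r$, and $\beta=0$ works.

If $\Lambda_+=1$, put $p(t)=t/\sin t$. The spherical cosine law, multiplied by $p(t_i)$, gives
\begin{equation}\label{eq:cos}
a_i\sin s+\delta(t_i)\cos s\ge p(t_i)\cos r .
\end{equation}
We claim that $p\circ\delta^{-1}$ is convex. On $(0,\pi)$,
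\[
-\frac{p'(t)}{\delta'(t)}=\frac{\sin t-t\cos t}{t-\sin t\cos t}=\frac{\int_0^t p(u)\sin^2u\,du}{2\int_0^t\sin^2u\,du}.
\]
This is increasing because $p$ is increasing. Since $\delta$ is decreasing, the claim follows.

Define $\bar t$ by $\delta(\bar t)=\mathbb E\,\delta(t_i)$, so that $s-r\le\bar t\le s+r$. Since $\cos r>0$, averaging \eqref{eq:cos} and applying Jensen's inequality yields
\begin{equation}\label{eq:jensen}
(\mathbb E\,a_i)\sin s+\delta(\bar t)\cos s\ge p(\bar t)\cos r .
\end{equation}
If $\bar t\le r-s$, take $\beta=0$. Then $D(s,0)\ge\bar t$, which gives \eqref{eq:jointH}, and $X(s,0)\le0$. Otherwise $s>0$ and $|s-r|\le\bar t\le s+r$, so $\bar t=D(s,\beta)$ for some $\beta$. Comparing \eqref{eq:jensen} with \eqref{eq:identity} gives $\mathbb E\,a_i\ge X(s,\beta)$. Both claims now follow from \eqref{eq:raw}.
\end{proof}

We measure the distance to the two thresholds by
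\[
a\triangleq(R+r)\,w_+(q_\partial-q),\qquad \mu\triangleq w_+(q_\star-q).
\]

\begin{theorem}\label{thm:unique}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $q<q_\partial$. Then $\langle\grad f,\nu\rangle\ge2a>0$ on $\partial\M$, where $\nu$ is the outward unit normal. If also $q<q_\star$, then $f$ has exactly one stationary point $y_\star$ in $\M$. This point is interior and is the unique minimizer. For all $y\in\M$,
\begin{equation}\label{eq:PL}
\|\grad f(y)\|^2\ge4\mu\min\{f(y)-f_*,\ r^2\mu\},
\end{equation}
and
\begin{equation}\label{eq:QG}
\mu\,d^2(y,y_\star)\le f(y)-f_*\qquad\text{whenever } f(y)-f_*\le r^2\mu .
\end{equation}
\end{theorem}

\begin{proof}
The boundary estimate follows from \eqref{eq:jointG}, since $X(R,\beta)\ge q_\partial(R+r)>0$. It forces all minimizers and stationary points to be interior.

Now let $q<q_\star$, and apply Lemma~\ref{lem:joint} at $y\in\M$. By \eqref{eq:thresholds}, either $X\ge q_\star(s+r)>0$ or $\delta(D)\ge q_\star\zeta(s+r)$. Hence, at every point of $\M$,
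\begin{equation}\label{eq:dichotomy}
\|\grad f\|\ge2r\mu\qquad\text{or}\qquad\Hess f\ge2\mu .
\end{equation}
The flow of $-\grad f$ preserves the compact set $\M$, and all limit points of its trajectories are stationary. By \eqref{eq:dichotomy}, each stationary point is an asymptotically stable equilibrium. The basins of attraction thus partition $\M$ into nonempty relatively open sets. As $\M$ is connected, there is only one stationary point $y_\star$, and it attracts every trajectory.

Inequality \eqref{eq:PL} is clear if $\|\grad f(y)\|\ge2r\mu$. Otherwise, let $G(t)$ be the gradient along the trajectory from $y$. As long as $\|G\|<2r\mu$,
\[
\tfrac{d}{dt}\|G\|^2=-2\Hess f(G,G)\le-4\mu\|G\|^2 .
\]
So this holds for all $t\ge0$, and $f(y)-f_*=\int_0^\infty\|G\|^2dt\le\|G(0)\|^2/(4\mu)$.

Finally, suppose $0<f(y)-f_*\le r^2\mu$. Along the trajectory, \eqref{eq:PL} gives $-\frac{d}{dt}\sqrt{f-f_*}\ge\sqrt\mu\,\|G\|$. Its length is therefore at most $\sqrt{(f(y)-f_*)/\mu}$, which proves \eqref{eq:QG}.
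\end{proof}

\subsection{FRIDA and Main Results}

Fix $\theta\in(0,1)$, $\eta_0>0$ and $\ell\ge0$, and put $\dex=\delta(r+R)$. Given $y_k\in\intr\M$, let
\[
G_k=\grad f(y_k),\qquad b_k=\operatorname{dist}(y_k,\partial\M)=R-d(c,y_k),\qquad r_k=\min\{\theta b_k,\rho\}.
\]
Choose $\ell_k\in[0,\ell]$ and define
\begin{align*}
\tau_k&=\max\left\{\frac{\ell_k\|\grad h(y_k)\|-2w_+\dex+2\|G_k\|/r_k}{\delta(r_k)}+\eta_0,\ \ 1-2w_-\dex,\ \ 1\right\},\\
\Phi_k(y)&=g(y)-\langle\grad h(y_k),\log_{y_k}y\rangle+\tfrac{\tau_k}{2}\,d^2(y_k,y).
\end{align*}
A \emph{run} is any sequence with $y_0\in\intr\M$ such that, writing $d_k=d(y_k,y_{k+1})$,
\begin{equation}\label{eq:run}
d_k\le r_k,\qquad\Phi_k(y_{k+1})\le\Phi_k(y_k),\qquad\|\grad\Phi_k(y_{k+1})\|\le d_k/4 .
\end{equation}
FRIDA \cite[Algorithm~1]{ZU} takes $\ell_k=L^\pm_{\log}(r_k)$, where $L^\pm_{\log}$ is a nondecreasing function involving the dimension and a bound on the derivative of the curvature tensor. Its inexact steps satisfy \eqref{eq:run} by definition. Its exact steps minimize $\Phi_k$ on $\overline{B_{r_k}(y_k)}$, and satisfy \eqref{eq:run} by Lemma~\ref{lem:step} below. Both versions thus produce runs, with $\ell=L^\pm_{\log}(\rho)$.

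\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $q<q_\partial$. There is a constant $K$, given in \eqref{eq:K} and depending only on $\Lambda_\pm,r,R,\rho,\theta,\eta_0,\ell,q$, with the following property. Consider any run from any $y_0\in\intr\M$, and put $e_0=f(y_0)-f_*$ and $k_0=\lceil K\log(R/b_0)\rceil$.
\begin{enumerate}
\item The run stays in a compact subset of $\intr\M$, all its accumulation points are stationary, and
\[
\sum_{k\ge0}d_k^2\le2e_0,\qquad\sum_{k\ge k_0}\|G_k\|^2\le Ke_0 .
\]
\item If also $q<q_\star$, the run converges to the unique minimizer $y_\star$. For all $k\ge k_1\triangleq k_0+\lceil Ke_0/(2r\mu)^2\rceil$,
\[
f(y_k)-f_*\le r^2\mu\,e^{-4\mu(k-k_1)/K},\qquad d(y_k,y_\star)\le r\,e^{-2\mu(k-k_1)/K}.
\]
\end{enumerate}
If $f(y_0)<\min_{\partial\M}f$, then part~1 holds for every $q\in[0,1)$, with $k_0=0$ and a constant $K$ that also depends on the distance from $\{y\in\M:f(y)\le f(y_0)\}$ to $\partial\M$.
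\end{theorem}

Part~1 gives $\min_{k\le N}d_k\le\sqrt{2e_0/(N+1)}$, so the theorem contains \cite[Theorem~4.4]{ZU}. The constant $K$ stays bounded as $q\uparrow q_\star$ if $q_\star<q_\partial$. Also $e_0\le4R(R+r)(w_++w_-)$, by integrating the gradient along a path through $c$. For the permitted choice $\ell=0$, all bounds are therefore independent of $m$, of $n$, and of derivatives of the curvature. As in \cite{ZU}, we count outer iterations. For $\ell=0$ we do not claim that the subproblems are geodesically convex.

\begin{theorem}[Exactness of the thresholds]\label{thm:sharp}
Fix $q\in(0,1)$ and any $\Lambda_\pm,r,R,\rho$ satisfying the numerical inequalities in Assumptions~\ref{a1}--\ref{a4}. An \emph{instance} is a problem \eqref{eq:main} that satisfies these assumptions and has weight ratio $q$.
\begin{enumerate}
\item Let $q>q_\partial$ and $n\ge2$. There are an instance on $\mathbb M^n_{\Lambda_+}$ with three responses and a nonempty open set of starting points from which no run has a stationary accumulation point.
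\item Let $q_\star<q<q_\partial$ and $n\ge3$. There is an $n$-dimensional instance with three responses that has at least two minimizers. There are also an $n$-dimensional instance with four responses, a number $\Delta>0$, and a nonempty open set of starting points satisfying \eqref{eq:ZU}, from which every run has $f(y_k)\ge f_*+\Delta$ for all $k$.
\end{enumerate}
The instances with three responses have weights $w_+/2,\ w_+/2,\ -w_-$.
\end{theorem}

The thresholds are continuous in $r$. Carrying out the constructions with a slightly smaller radius therefore places the responses in the open ball $B_r(c)$, as required in \cite{ZU}.

As in \cite[Corollary~4.3]{ZU}, a weight condition translates into an ellipsoid of queries. Here the ellipsoid is optimal.

\begin{corollary}\label{cor:ellipsoid}
Let Assumptions~\ref{a1}--\ref{a4} hold, use the weights \eqref{eq:weights}, and put $q_0=\min\{q_\partial,q_\star\}$. If
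\[
(x-\bar x)^\top\hat\Sigma^{-1}(x-\bar x)<\frac{4q_0}{(1-q_0)^2},
\]
then \eqref{eq:main} has a unique solution and every run converges to it linearly. For each $n\ge3$, this statement is false with any larger right-hand side.
\end{corollary}

\begin{proof}
Let $Q$ be the left-hand side. By Cauchy--Schwarz,
\[
\Big(\frac{1+q}{1-q}\Big)^2=\Big(\sum_i|w_i|\Big)^2\le m\sum_iw_i^2=1+Q .
\]
Thus $4q/(1-q)^2\le Q$, so $q<q_0$ and Theorem~\ref{thm:main} applies. Conversely, take a rational $q$ slightly above $q_0$ and the corresponding three-response instance of Theorem~\ref{thm:sharp}. Split the responses into repeated copies so that all $|w_i|$ are equal, and apply Remark~\ref{rem:realize}. Then $Q=4q/(1-q)^2$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We first show that each step decreases $f$ and is close to a gradient step. Next we show that the boundary repels the iterates, which bounds $\tau_k$. The linear rate then follows from \eqref{eq:PL} by Polyak's argument \cite{Po}.

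\subsection{Descent and Repulsion from the Boundary}

Let $\Lambda_0=\max\{\Lambda_+,\Lambda_-\}$ and $S(t)=\sinh(t\sqrt{\Lambda_0})/(t\sqrt{\Lambda_0})$, with $S=1$ if $\Lambda_0=0$. Define
\begin{gather*}
\Gamma=2(w_++w_-)(r+R),\qquad L=2(w_++w_-)\max\{\zeta(r+R),|\dex|\},\\
B=L+\frac{\Gamma(S(\rho)-1)}{\rho}+\frac{S(\rho)}4,\qquad
T=\frac{R(\ell\Gamma+L)+2\Gamma/\min\{\theta,\rho/R\}}{\delta(\rho)}+R(\eta_0+1+L).
\end{gather*}
On $\M$, the gradients of $f,g,h$ have norm at most $\Gamma$, and their Hessians have norm at most $L$. Since $b_k\le R$, $r_k\ge b_k\min\{\theta,\rho/R\}$ and $\delta(r_k)\ge\delta(\rho)>0$, we have
\begin{equation}\label{eq:tau}
\tau_k\le T/b_k .
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{a1}--\ref{a4} hold, with $q$ arbitrary. Every minimizer of $\Phi_k$ on $\overline{B_{r_k}(y_k)}$ satisfies \eqref{eq:run}. If $y_{k+1}$ satisfies \eqref{eq:run} and $v_k=\log_{y_k}y_{k+1}$, then
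\begin{align}
f(\exp_{y_k}(tv_k))&\le f(y_k)-\tfrac12t^2d_k^2\qquad(0\le t\le1),\label{eq:descent}\\
\|G_k+\tau_kv_k\|&\le Bd_k .\label{eq:residual}
\end{align}
\end{lemma}

\begin{proof}
For a unit vector $u$, let $\phi(t)=\Phi_k(\exp_{y_k}(tu))$ on $[0,r_k]$. The logarithm term is linear in $t$. Since $0<\delta(r_k)\le1$,
\[
\phi'(0)=\langle G_k,u\rangle,\qquad\phi''\ge\tau_k+2w_+\dex\ge\delta(r_k)\tau_k+2w_+\dex>2\|G_k\|/r_k .
\]
Hence $\phi(r_k)>\phi(0)$. Minimizers of $\Phi_k$ are thus interior, have zero gradient, and satisfy \eqref{eq:run}.

Inequality \eqref{eq:descent} is trivial if $d_k=0$. Otherwise take $u=v_k/d_k$. Convexity of $\phi$ and \eqref{eq:run} give $\phi\le\phi(0)$ on $[0,d_k]$. On that interval, $\Hess h\ge2w_-\dex$ implies
\[
f(\exp_{y_k}(tu))-f(y_k)\le\phi(t)-\phi(0)-(\tau_k/2+w_-\dex)\,t^2\le-t^2/2 .
\]

For \eqref{eq:residual}, let $A=d(\exp_{y_k})_{v_k}$, and let $P$ be parallel transport along the step. In a parallel frame, the Jacobi equation on $[0,1]$ reads $J''=-\mathcal RJ$, where $\mathcal R$ is symmetric and $\|\mathcal R\|\le\Lambda_0d_k^2$. Iterating its integral form and using the convexity of $S$ gives
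\[
\|A-P\|\le\sum_{j\ge1}\frac{(\Lambda_0d_k^2)^j}{(2j+1)!}=S(d_k)-1\le\frac{S(\rho)-1}{\rho}\,d_k,\qquad\|A\|\le S(\rho).
\]
Differentiating $\Phi_k\circ\exp_{y_k}$ at $v_k$ shows that
\[
G_k+\tau_kv_k=A^*\grad\Phi_k(y_{k+1})-(A-P)^*\grad g(y_{k+1})-\big(P^*\grad g(y_{k+1})-\grad g(y_k)\big).
\]
The three terms have norms at most $S(\rho)d_k/4$, $\ \Gamma(S(\rho)-1)d_k/\rho$ and $Ld_k$.
\end{proof}

\begin{lemma}\label{lem:repel}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $q<q_\partial$. Put
\[
C=L(\Gamma+R)+RB+\tfrac L2(\Gamma+BR),\qquad b_*=\min\{R,\ Ra/C\}.
\]
In any run, $b_k\le b_*$ implies $b_{k+1}\ge(1+a/T)\,b_k$.
\end{lemma}

\begin{proof}
Let $\psi=\frac12d^2(c,\cdot)$. On $\M$ we have $\|\grad\psi\|\le R$ and $\|\Hess\psi\|\le L$. The function $\langle\grad\psi,\grad f\rangle$ is at least $2Ra$ on $\partial\M$ by Theorem~\ref{thm:unique}, and its gradient has norm at most $L(\Gamma+R)$. Following a radial geodesic from $y_k$ to the boundary gives
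\[
\langle\grad\psi(y_k),G_k\rangle\ge2Ra-L(\Gamma+R)\,b_k .
\]
We have $d_k\le b_k\le R$, so \eqref{eq:residual} gives $\tau_kd_k\le\Gamma+BR$. By Taylor's formula and \eqref{eq:residual},
\[
\tau_k\big(\psi(y_{k+1})-\psi(y_k)\big)\le-\langle\grad\psi(y_k),G_k\rangle+RBd_k+\tfrac L2\tau_kd_k^2\le-2Ra+Cb_k\le-Ra .
\]
Thus $b_{k+1}>b_k$, and $R(b_{k+1}-b_k)\ge\psi(y_k)-\psi(y_{k+1})\ge Ra/\tau_k$. Now apply \eqref{eq:tau}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\underline b=(1-\theta)b_*$ and
\begin{equation}\label{eq:K}
K=\max\left\{2\big(T/\underline b+B\big)^2,\ \frac1{\log(1+a/T)}\right\}.
\end{equation}
By Lemma~\ref{lem:repel}, some index $j\le k_0$ has $b_j\ge b_*$. We always have $b_{k+1}\ge(1-\theta)b_k$, and $b_{k+1}\ge b_k$ when $b_k\le b_*$. By induction, $b_k\ge\underline b$ for all $k\ge k_0$. In particular, the run stays in a compact subset of $\intr\M$.

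For $k\ge k_0$, inequalities \eqref{eq:tau} and \eqref{eq:residual} give $\|G_k\|\le(T/\underline b+B)d_k$. Write $e_k=f(y_k)-f_*$. By \eqref{eq:descent},
\begin{equation}\label{eq:decrease}
e_k-e_{k+1}\ge d_k^2/2\quad(k\ge0),\qquad e_k-e_{k+1}\ge\|G_k\|^2/K\quad(k\ge k_0).
\end{equation}
Summation proves the two bounds in part~1. In particular $\|G_k\|\to0$, so accumulation points are stationary.

If $q<q_\star$, then \eqref{eq:PL} and \eqref{eq:decrease} give
\[
e_{k+1}\le e_k-\frac{4\mu}{K}\min\{e_k,\ r^2\mu\}\qquad(k\ge k_0).
\]
While $e_k>r^2\mu$, each step lowers $e_k$ by at least $(2r\mu)^2/K$. Hence $e_{k_1}\le r^2\mu$. From then on $e_{k+1}\le e^{-4\mu/K}e_k$. This proves the bound on values, and \eqref{eq:QG} gives the bound on distances.

Finally, suppose $f(y_0)<\min_{\partial\M}f$, with $q$ arbitrary. By \eqref{eq:descent} the run stays in the compact set $\{y\in\M:f(y)\le f(y_0)\}$. Let $\underline b>0$ now denote the distance of this set from $\partial\M$. Then \eqref{eq:decrease} holds with $k_0=0$ and $K=2(T/\underline b+B)^2$.
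\end{proof}

\section{Exactness of the thresholds}\label{sec:sharp}

We use only one property of the algorithm in this section. By \eqref{eq:descent}, the broken geodesic through the iterates lies in $\{y\in\M:f(y)\le f(y_0)\}$. A run therefore cannot cross a set on which $f>f(y_0)$.

\subsection{The Three-Point Configuration}

Let $\kappa\le\Lambda_+$. In a totally geodesic plane of $\mathbb M^n_\kappa$, take a unit-speed geodesic $\gamma$ with $\gamma(0)=c$. Let $z_1,z_2$ be the two points of this plane at distance $r$ from $c$ and at angle $\beta$ from $\dot\gamma(0)$. They are mirror images across $\gamma$, and may coincide. Let $z_3=\gamma(-r)$. With weights $w_+/2,\ w_+/2,\ -w_-$, we have for $s\in[-r,R]$
\[
F(s)\triangleq f(\gamma(s))=w_+D_\kappa(s,\beta)^2-w_-(s+r)^2,\qquad F'(s)=2w_+\big(X_\kappa(s,\beta)-q(s+r)\big).
\]

\begin{lemma}\label{lem:three}
Let $q>0$.
\begin{enumerate}
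\item If $\kappa\ge0$, then $f(y)\ge F(d(y,z_3)-r)$ for all $y\in\M$.
\item Suppose $\kappa>0$, $0<\beta<\pi$ and $F'(R)>0$. If $F'(s_1)=0$ with $s_1\in[0,R)$, then $\gamma(s_1)$ minimizes $f$ on $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma(s_0)$ be the midpoint of $z_1$ and $z_2$, so that $|s_0|\le r$. Let $s=d(y,z_3)-r\in[-r,R]$. The triangle inequality with vertex $z_3$ gives $d(y,\gamma(s_0))\ge|s-s_0|$. For part~1 it suffices to show
\begin{equation}\label{eq:mean}
\tfrac12\big(d^2(y,z_1)+d^2(y,z_2)\big)\ge D_\kappa(s,\beta)^2 .
\end{equation}
For $\kappa=0$ this follows from the parallelogram law. For $\kappa>0$, rescale to the unit sphere in $\mathbb R^{n+1}$ and abbreviate $D_\kappa,X_\kappa$ to $D,X$. Then $(z_1+z_2)/2=\lambda\gamma(s_0)$ with $0<\lambda\le1$, and
\[
\tfrac12\langle y,z_1+z_2\rangle\le\lambda\cos(s-s_0)=\cos D(s,\beta).
\]
The derivative of $\arccos^2$ at $\cos t$ is $-2t/\sin t$, so $\arccos^2$ is decreasing and convex. This gives \eqref{eq:mean}.

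In part~2 we have $s_0>-r$ and $\lambda<1$. On $(-r,s_0]$ we have $X\le0$, so $F'<0$. On $[s_0,R]$ the distance $D$ increases, and differentiating $\cos D=\lambda\cos(s-s_0)$ twice gives
\[
\partial_sX=1-(1-\lambda^2)\,\frac{\sin D-D\cos D}{\sin^3D}.
\]
The function $(\sin t-t\cos t)/\sin^3t$ increases on $(0,\pi)$, as is also noted in \cite{BBS}. Indeed, its derivative has the sign of $t(1+2\cos^2t)-3\sin t\cos t$, which vanishes at $0$ and has derivative $4\sin t\,(\sin t-t\cos t)>0$. Thus $F'$ is concave on $[s_0,R]$, negative at $s_0$ and positive at $R$. It has a single zero there, which must be $s_1$. So $s_1$ minimizes $F$ on $[-r,R]$, and part~1 finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of part 1]
Use the three-point configuration with $\kappa=\Lambda_+$ and an angle $\beta$ attaining $q_\partial$. Then $F'(R)<0$. The compact sets $U_s=\{y\in\M:d(y,z_3)\ge s+r\}$ decrease to $\{\gamma(R)\}$ as $s\uparrow R$. Fix $s\in(0,R)$ so close to $R$ that $F'<0$ on $[s,R]$ and $\grad f\ne0$ on $U_s$. The open set
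\[
\{y\in\intr\M:\ d(y,z_3)>s+r,\ \ f(y)<F(s)\}
\]
contains $\gamma((s,R))$. By Lemma~\ref{lem:three}(1), $f\ge F(s)$ at all points of $\M$ at distance $s+r$ from $z_3$. A run started in this open set therefore stays in $U_s$, which contains no stationary point.
\end{proof}

\begin{proof}[Proof of part 2]
Since $q_\star<1$, we have $\Lambda_++\Lambda_->0$.

\emph{Step 1: a configuration in constant curvature.} Let $(s_1,\beta_0)$ attain $q_\star$, and put $l=s_1+r$. Since $q_\star<q<q_\partial$ and $\delta(D(s_1,\cdot))$ is nonincreasing, the following inequalities hold for $\kappa=\Lambda_+$:
\begin{equation}\label{eq:strict}
X_\kappa(s_1,\beta_0)<ql,\qquad\max_{\beta_0\le\beta\le\pi}\delta_\kappa(D_\kappa(s_1,\beta))<q\,\zeta(l),\qquad\min_{0\le\beta\le\pi}X_\kappa(R,\beta)>q(R+r).
\end{equation}
The first and third show that $s_1<R$. By continuity, we can fix $\kappa\in(-\Lambda_-,\Lambda_+)$ for which \eqref{eq:strict} still holds. If $\Lambda_+>0$, we take $\kappa>0$. If $\Lambda_+=0$, we take $\kappa$ so close to zero that $q\,\delta_\kappa(r+R)<1$.

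Since $X_\kappa(s_1,\pi)=l$, there is $\beta\in(\beta_0,\pi)$ with $X_\kappa(s_1,\beta)=ql$. Use the three-point configuration in $\mathbb M^n_\kappa$ with this angle, and put $o=\gamma(s_1)$. Then $F'(s_1)=0<F'(R)$. We claim that $o$ minimizes $f$ on the model ball. For $\kappa>0$ this is Lemma~\ref{lem:three}(2). For $\kappa<0$, the point $o$ is stationary by symmetry, and $\frac12\Hess f\ge w_+-w_-\delta_\kappa(r+R)>0$ on the convex ball.

\emph{Step 2: lowering the curvature along one geodesic.} As $n\ge3$, the plane of the configuration lies in a totally geodesic hypersurface $\HH$. Let $\sigma$ be the reflection in $\HH$. Choose a smooth function $\xi$ that is odd under $\sigma$, vanishes exactly on $\HH$, and satisfies $\|d\xi\|\le1$ with equality on $\HH$. On the sphere, take an ambient linear coordinate. In hyperbolic space, take the signed distance to $\HH$.

Next choose a smooth, compactly supported, $\sigma$-invariant function $\chi$ with $0\le\chi<\kappa+\Lambda_-$ that vanishes on the segments $[o,z_1]$ and $[o,z_2]$. Let $j$ solve
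\[
j''(t)+\big(\kappa-\chi(\gamma(t-r))\big)j(t)=0,\qquad j(0)=0,\quad j'(0)=1,
\]
and put $Z=l\,j'(l)/j(l)$. Since $0<\beta<\pi$, the two segments meet $[z_3,o]$ only at $o$. We can therefore make $\chi$ arbitrarily close to $\kappa+\Lambda_-$ in $L^1([z_3,o])$. By Gronwall's inequality, $Z$ is then arbitrarily close to $\zeta(l)$. In view of \eqref{eq:strict}, we may fix $\chi$ so that
\begin{equation}\label{eq:negative}
\delta_\kappa(D_\kappa(s_1,\beta))<qZ .
\end{equation}

Let $\mathbf g$ be the model metric. For $\varepsilon>0$, define
\[
u_\varepsilon(t)=\varepsilon\big(\sqrt{\varepsilon^2+t^2}-\varepsilon\big),\qquad\varphi=\chi\cdot u_\varepsilon(\xi),\qquad\mathbf g_\varepsilon=e^{2\varphi}\mathbf g .
\]
We have $0\le u_\varepsilon(t)\le\varepsilon|t|$, $\ |u_\varepsilon'|\le\varepsilon$, and $0<u_\varepsilon''\le1=u_\varepsilon''(0)$. Hence, uniformly as $\varepsilon\to0$,
\[
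\varphi=O(\varepsilon),\qquad d\varphi=O(\varepsilon),\qquad\Hess\varphi=\chi\,u_\varepsilon''(\xi)\,d\xi\otimes d\xi+O(\varepsilon).
\]
For $\mathbf g$-orthonormal vectors $E_1,E_2$, the formula for a conformal change of metric gives
\begin{align}
\sec_{\mathbf g_\varepsilon}(E_1,E_2)&=e^{-2\varphi}\Big(\kappa-\sum_{i=1}^2\Hess\varphi(E_i,E_i)+\sum_{i=1}^2d\varphi(E_i)^2-\|d\varphi\|^2\Big)\label{eq:conformal}\\
&=\kappa-\chi\,u_\varepsilon''(\xi)\sum_{i=1}^2d\xi(E_i)^2+O(\varepsilon).\notag
\end{align}
The leading term lies in $[\kappa-\max\chi,\ \kappa]\subset(-\Lambda_-,\Lambda_+)$. So the complete metric $\mathbf g_\varepsilon$ satisfies Assumption~\ref{a1} for small $\varepsilon$.

We next check the injectivity radius. If $\Lambda_+=0$, it is infinite by the Cartan--Hadamard theorem. If $\Lambda_+>0$, a closed $\mathbf g_\varepsilon$-geodesic has $\mathbf g$-geodesic curvature at most $\|d\varphi\|=O(\varepsilon)$. As a curve in $\mathbb R^{n+1}$, it has curvature at most $\sqrt{\kappa+O(\varepsilon^2)}\le\sqrt{\Lambda_+}$. By the Fenchel--Borsuk theorem, a closed regular curve in Euclidean space has total curvature at least $2\pi$ (see \cite{Mi}). Its $\mathbf g$-length is therefore at least $2\pi/\sqrt{\Lambda_+}$, and so is its $\mathbf g_\varepsilon$-length, since $\varphi\ge0$. Lemma~\ref{lem:std}(3) gives $\inj\ge\pi/\sqrt{\Lambda_+}$. Thus Assumptions~\ref{a3} and~\ref{a4} hold. Fix such an $\varepsilon$. From now on $d$, $\M$ and $f$ refer to $\mathbf g_\varepsilon$.

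\emph{Step 3: two minimizers.} We have $\mathbf g_\varepsilon\ge\mathbf g$ with equality on $\HH$, so distances between points of $\HH$ are unchanged. Hence Assumption~\ref{a2} holds, the three segments $[z_i,o]$ are still minimizing, and $o$ minimizes $f$ on $\HH\cap\M$.

The reflection $\sigma$ is an isometry of $\mathbf g_\varepsilon$ and preserves $f$. Along each segment, the unit normal $N$ to $\HH$ is therefore parallel and is an eigenvector of the Jacobi operator. On $\HH$ we have exactly $\varphi=0$, $d\varphi=0$ and $\Hess\varphi=\chi\,d\xi\otimes d\xi$. By \eqref{eq:conformal}, the eigenvalue is $\kappa-\chi$. Consequently, the Hessian of $\frac12d^2(\cdot,z_i)$ at $o$ in the direction $N$ equals $\delta_\kappa(D_\kappa(s_1,\beta))$ for $i=1,2$, and $Z$ for $i=3$. By \eqref{eq:negative},
\[
\tfrac12\Hess f(o)(N,N)=w_+\big(\delta_\kappa(D_\kappa(s_1,\beta))-qZ\big)<0 .
\]
So the interior point $o$ is not a local minimizer, and $f_*<f(o)=\min_{\HH\cap\M}f$. Every minimizer thus lies off $\HH$, and its mirror image is a second minimizer.

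\emph{Step 4: a trap.} Let $\mathcal W=(\HH\cap\M)\cup\partial\M$ and $\M^-=\M\cap\{\xi\le0\}$. Since $q<q_\partial$, Theorem~\ref{thm:unique} excludes minimizers on $\partial\M$. Together with Step~3, this gives $\min_{\M^-}f=f_*<\min_{\mathcal W}f$. Choose $z_4\in B_r(c)$ with $\xi(z_4)>0$, and set
\[
\tilde f=f+\alpha\Big(d^2(\cdot,z_4)-\tfrac12d^2(\cdot,z_1)-\tfrac12d^2(\cdot,z_2)\Big).
\]
For small $\alpha>0$, this is an instance with the same $w_\pm$, and still $\min_{\M^-}\tilde f<\min_{\mathcal W}\tilde f$. Let $y^-$ minimize $\tilde f$ on $\M^-$. It lies in $\intr\M$, and $\xi(y^-)<0$.

A minimizing geodesic from $y^-$ to $z_4$ meets $\HH$. It does so transversally, because $\HH$ is totally geodesic. Reflecting its initial part gives a path of the same length from $\sigma y^-$ to $z_4$ that has a corner. Hence $d(\sigma y^-,z_4)<d(y^-,z_4)$. The other terms of $\tilde f$ are $\sigma$-invariant, so
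\[
\Delta\triangleq\tilde f(y^-)-\min_\M\tilde f\ \ge\ \tilde f(y^-)-\tilde f(\sigma y^-)>0 .
\]
Every $y_0$ near $y^-$ satisfies $\tilde f(y_0)<\min_{\mathcal W}\tilde f$. Together with Lemma~\ref{lem:thresholds}, this gives \eqref{eq:ZU}. A run from such a point cannot cross $\HH$. It stays in $\M^-$, where $\tilde f\ge\min_\M\tilde f+\Delta$.
\end{proof}

\section{Explicit Regimes}\label{sec:explicit}

\subsection{Nonpositive Curvature}
Let $\Lambda_+=0<\Lambda_-$ and $q<q_\partial=(R-r)/(R+r)$. The minimum in \eqref{eq:thresholds} is attained at $\beta=0$, and $(s-r)/(s+r)\le q$ is equivalent to $s+r\le2rw_+$. Hence $q<q_\star$ if and only if $q\,\zeta(2rw_+)<1$, that is,
\[
2r\sqrt{\Lambda_-}\,w_-<\tanh\big(2r\sqrt{\Lambda_-}\,w_+\big).
\]

\subsection{Beyond Convexity}
The convexity criterion of \cite[Theorem~3]{DVW} requires $R<\pi/(4\sqrt{\Lambda_+})$ and $q<\delta(2R)/\zeta(2R)$. By \eqref{eq:thresholds}, these conditions imply $q<q_\star$. In contrast, Lemma~\ref{lem:thresholds} permits some negative weight for every $r<\pi/(2\sqrt{\Lambda_+})$. For example, let $0\le\sec\le1$ and $R=\pi/2$. At a pair $(s,\beta)$ attaining $q_\star$, identity \eqref{eq:identity} gives $\cos r\le q_\star\big((s+r)\sin s+\cos s\big)$. The bracket increases on $[0,\pi/2]$, so
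\[
q_\star\ge\frac{\cos r}{\pi/2+r}.
\]
For $r=\pi/4$, where the convexity criterion does not apply, we obtain global linear convergence for all $w_-\le3/7$. The stationarity theorem of \cite{ZU} assumes $w_-<1/2$ in this setting.

\subsection{Concentrated Responses}
Fix $R$ and $\Lambda_\pm$ with $\Lambda\triangleq\Lambda_++\Lambda_->0$, and let $r\to0$. We have
\[
1-q_\star=\max_{s,\beta}\ \min\left\{1-\frac{X}{s+r},\ 1-\frac{\delta(D)}{\zeta(s+r)}\right\}.
\]
Uniformly in $(s,\beta)$, $X=s+O(r)$ and $D=s+O(r)$. The two entries are therefore $O(r/(s+r))$ and $O((s+r)^2)$. The choice $\beta=0$, $s=r^{1/3}$ gives a value of order $r^{2/3}$, so every maximizer has $s\asymp r^{1/3}$. In that range the second entry is $(1+o(1))\Lambda s^2/3$. By Lemma~\ref{lem:thresholds}, the first is at most $2r/(s+r)$, with equality at $\beta=0$. The entries balance at $s^3\sim6r/\Lambda$, and so
\[
1-q_\star\sim\big(4\Lambda r^2/3\big)^{1/3},\qquad 1-q_\partial=O(r).
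\]
In particular $q_\star<q_\partial$ for small $r$, and the critical negative weight is asymptotic to $(3/(4\Lambda r^2))^{1/3}$. The optimal ellipsoid of Corollary~\ref{cor:ellipsoid} has Mahalanobis radius asymptotic to $(6/(\Lambda r^2))^{1/3}$.

In this regime $y_\star$ is also the unique minimizer on all of $\Omega$. If $s=d(c,y)>R$, the triangle inequality gives $|d^2(y,z_i)-d^2(c,z_i)-s^2|\le2rs$. Hence $f(y)-f(c)\ge s^2-2rs(w_++w_-)$. This is positive for small $r$, because $q<q_\star$ implies $r(w_++w_-)=O(r^{1/3})$.

\section{Conclusions}

Under two-sided curvature bounds, the worst-case global behavior of FRIDA is decided by the weight ratio. Below $q_\partial$, every run approaches the stationary set. Below $\min\{q_\partial,q_\star\}$, every run converges linearly to the unique solution of \eqref{eq:main}. Each guarantee fails above its threshold.

Exactness refers to the class of all manifolds satisfying Assumptions~\ref{a1}--\ref{a4}. A particular manifold may tolerate more negative weight, and the derivatives of the curvature in our examples are not bounded uniformly. We have not settled the equality cases $q=q_\partial$ and $q=q_\star$. For surfaces, our positive results hold, but we have not determined the exact uniqueness threshold.

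\end{document}
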